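\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar\epsilon}
\newcommand{\ds}{\delta_\star}
\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\bw}{\mathbf w}
\newcommand{\bp}{\mathbf p}
\newcommand{\bb}{\mathbf b}
\newcommand{\bB}{\mathbf B}

\begin{document}

\title{A Sharp Heading-Spread Threshold in Directional Bounded-Confidence Vicsek Flocking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper identifies a critical heading spread $\ds$ for the noise-free directional bounded-confidence Vicsek model, whose agents gate the radial and tangential parts of their heading differences separately. Suppose that both gate thresholds are at most $2$, or that the step size is at most $1/2$. Under complete interaction, we prove that every spread below $\ds$ contracts geometrically at a rate independent of the population size. On arbitrary metric graphs, all headings still converge. If the smaller gate threshold $\eps$ is small, then $\ds=\eps-\eps^2/8+O(\eps^3)$, whereas the previous guarantee required a spread below $\eps/2$. No larger value than $\ds$ guarantees contraction for all populations. If the radial threshold is below $2$ and does not exceed the tangential one, consensus itself can fail immediately above $\ds$. With unlimited range, one agent and a large colocated group can start with every gate open and polarize permanently. A further sufficient condition enlarges the previously known flocking region for every choice of gate thresholds and step size.
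\end{abstract}

\section{Introduction}
\IEEEPARstart{H}{eading} alignment among constant-speed agents is a basic problem of distributed coordination, and the Vicsek model~\cite{vicsek} is its standard formulation. The convergence theory of that model rests on averaging. If the headings lie in an open semicircle, each agent turns to a direction between those of its neighbors and itself. Products of stochastic matrices then give consensus under connectivity conditions~\cite{jlm,hb,liuguo}. Scalar bounded-confidence rules~\cite{hk} keep this structure, because they only reduce nonnegative weights.

Matrix weights~\cite{trinh} can also rotate the correction that a neighbor induces. Jond~\cite{jond} introduced a Vicsek model in which one confidence gate acts along the line of sight (LOS) and another acts across it. Let $\eps$ be the smaller gate threshold. The main theorem of~\cite{jond} proves flocking for complete interaction and distinct positions, when the initial heading diameter is at most a number $\delta$ with
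\begin{equation}\label{eq:old}
 \frac{4\delta^2}{\eps^2}+\frac{\delta^2}{2}+\frac{2\delta^3}{\eps^2}<1.
\end{equation}
(This is the pair of conditions $b>0$, $q<1$ of~\cite[Theorem~1]{jond}, rearranged.) The proof treats the weights as perturbations of the identity, and~\eqref{eq:old} forces $\delta<\eps/2$. Larger spreads are posed there as a problem for future work. The companion Cucker--Smale analysis~\cite{jondcs} uses conservation of the mean velocity, which normalization to unit speed destroys.

In this paper, we replace the perturbation argument by an exact reduction to scalar gains. Although the matrix weights are symmetric, these gains are not reciprocal. One of them can even be negative while the matrix is positive definite, so that an agent turns away from a neighbor whom both gates accept. The onset of this repulsion defines a threshold $\ds<\eps$.

The paper makes four contributions, all for the noise-free model. First, we prove flocking under complete interaction for every spread below $\ds$, provided that both gate thresholds are at most $2$ or the step size is at most $1/2$. Distinct positions are not required. Second, without this proviso we prove flocking when $\delta^2/\eps^2+\delta/\sqrt2\le1$, which is strictly weaker than~\eqref{eq:old}. Third, under the proviso we prove convergence of headings below $\ds$ on arbitrary metric graphs. Fourth, we show that $\ds$ is the best population-independent threshold for contraction. If the radial threshold is below $2$ and at most the tangential one, we also construct permanently polarized trajectories whose initial spreads exceed $\ds$ by arbitrarily little. For the benchmark parameters of~\cite{jond}, the admissible spread rises from below $0.376$ to its optimal value, which lies between $0.761$ and $0.778$.

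Several tools are borrowed. The reduction of nonlinear Vicsek dynamics to stochastic matrices follows~\cite{hb,liuguo}. Contraction through a common lower bound on the weights is Dobrushin's argument~\cite{dobrushin}, and related estimates for nonsymmetric flocking appear in~\cite{mt}. The summation of spatial drift and the bootstrap argument follow~\cite{jond}.

Section~\ref{sec:model} recalls the model and defines the threshold. Section~\ref{sec:analysis} contains the theorems and their proofs. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:conc} describes the cases left open.

\section{Directional Vicsek Model}\label{sec:model}
\subsection{Matrix Confidence and Discrete-Time Dynamics}
We use the model of~\cite{jond} with zero noise. Each of $n\ge2$ agents has a position $\bp_i^k\in\mathbb R^2$ and a unit heading $\bu_i^k$. Write $\bw_{ij}=\bu_j-\bu_i$. Let $\mathbf P^r_{ij}$ be the orthogonal projection onto the span of $\bp_j-\bp_i$, and let $\mathbf P^t_{ij}=\mathbf I_2-\mathbf P^r_{ij}$. For thresholds $\eps_r,\eps_t>0$, put $\eps=\min(\eps_r,\eps_t)$ and $\beps=\max(\eps_r,\eps_t)$. The gates and edge matrices are
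\begin{equation*}
 h_a(s)=\bigl[\max\{0,1-s^2/a^2\}\bigr]^2,\qquad
 \bB_{ij}=h_{\eps_r}(\|\mathbf P^r_{ij}\bw_{ij}\|)\,\mathbf P^r_{ij}
 +h_{\eps_t}(\|\mathbf P^t_{ij}\bw_{ij}\|)\,\mathbf P^t_{ij}.
\end{equation*}
As in~\cite{jond}, colocated agents use $\bB_{ij}=h_\eps(\norm{\bw_{ij}})\mathbf I_2$.

Fix a range $R\in(0,\infty]$ and a step size $\lambda\in(0,1]$. Set $g_{ij}=1$ if $i\ne j$ and $\norm{\bp_i-\bp_j}\le R$, and $g_{ij}=0$ otherwise. With $d_i=\sum_jg_{ij}$, the update is
\begin{equation}\label{eq:update}
 \by_i^k=\bu_i^k+\frac{\lambda}{1+d_i^k}\sum_jg_{ij}^k\bB_{ij}^k\bw_{ij}^k,\qquad
 \bu_i^{k+1}=\frac{\by_i^k}{\norm{\by_i^k}},\qquad
 \bp_i^{k+1}=\bp_i^k+v_0\Delta t\,\bu_i^{k+1},
\end{equation}
where $v_0\Delta t>0$ and a zero proposal $\by_i^k$ leaves the heading unchanged. The heading and spatial diameters are
\[
 \Delta_k=\max_{i,j}\|\bu_i^k-\bu_j^k\|,\qquad X_k=\max_{i,j}\|\bp_i^k-\bp_j^k\|.
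\]

\subsection{The Critical Spread}
A chord $s\in[0,2)$ has half-angle $\psi=\psi(s)=\arcsin(s/2)$. For $0\le\alpha\le\psi$, define
\begin{equation}\label{eq:G}
 \sigma=\frac{\sin\alpha\,\sin(\psi-\alpha)}{\cos\psi},\qquad
 G(s,\alpha)=(1+\sigma)\,h_\eps(s\cos\alpha)-\sigma\,h_{\beps}(s\sin\alpha).
\end{equation}
We have $1+\sigma=\cos\alpha\cos(\psi-\alpha)/\cos\psi$, and $\sigma$ is largest at $\alpha=\psi/2$. Hence
\begin{equation}\label{eq:sigma}
 0\le\sigma\le\frac{1-\cos\psi}{2\cos\psi},\qquad
 \frac{\sigma}{1+\sigma}=\tan\alpha\tan(\psi-\alpha)\le\tan^2\frac\psi2 .
\end{equation}

\begin{definition}[Critical Spread]
Let
\[
 \kappa(\delta)=\min\{G(s,\alpha):0\le s\le\delta,\ 0\le\alpha\le\psi(s)\},\qquad
 \ds=\sup\{\delta\in[0,\sqrt3]:\kappa(\delta)>0\}.
\]
\end{definition}
The function $\kappa$ is continuous and nonincreasing, with $\kappa(0)=1$. Thus $\ds$ is positive, and it depends only on the two gate thresholds. Some results use the following condition, and they say so explicitly.

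\begin{assumption}\label{as}
Either $\beps\le2$ or $\lambda\le1/2$.
\end{assumption}
Heading differences have norm at most $2$. The assumption therefore fails only if $\lambda>1/2$ and one of the gates can never close.

\section{Analysis}\label{sec:analysis}
We first locate $\ds$ and reduce the matrix interaction to scalar gains. We then prove convergence on complete and on arbitrary metric graphs. The counterexamples come last.

\begin{proposition}[Location of the Threshold]\label{prop:loc}
Let $t_\star=\tan(\psi(\ds)/2)$. Then
\begin{equation}\label{eq:upper}
 \frac{\ds^2}{\eps^2}\le\frac{1+t_\star^2}{1+t_\star+t_\star^2}.
\end{equation}
In particular $\ds<\eps$, and $\ds<\sqrt3$ whenever $\eps\le2$. If $\ds<\sqrt3$, then also
\begin{equation}\label{eq:lower}
 \ds^2/\eps^2\ge1-t_\star ,
\end{equation}
and there is an angle $\alpha_0\in(0,\psi(\ds)/2]$ such that
\begin{equation}\label{eq:alpha0}
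 2\sin\alpha_0<\eps,\qquad G(s,\alpha_0)<0\quad\text{for all }s\in(\ds,2).
\end{equation}
\end{proposition}
\begin{proof}
Let $0<s<\ds$ and $t=\tan(\psi/2)$. From $G(s,0)>0$ we get $\nu:=s^2/\eps^2<1$. From $G(s,\psi/2)>0$ and $h_{\beps}\ge h_\eps$ we get, after taking square roots,
\[
 1-\frac{\nu}{1+t^2}>t\Bigl(1-\frac{\nu t^2}{1+t^2}\Bigr).
\]
This says that $\nu<(1+t^2)/(1+t+t^2)$, and letting $s\uparrow\ds$ proves~\eqref{eq:upper}. If $\ds=\sqrt3$, the right side of~\eqref{eq:upper} is $4/(4+\sqrt3)<3/4$, so $\eps>2$.

Now let $\ds<\sqrt3$. Then $G(\ds,\cdot)$ has minimum zero, attained at some $\alpha_0$. Since $\ds<\eps$, we have $0<\alpha_0<\psi(\ds)$. Replacing an angle $\alpha>\psi/2$ by $\psi-\alpha$ preserves $\sigma$ and does not increase $G$, so we may take $\alpha_0\le\psi(\ds)/2$. By~\eqref{eq:sigma}, $h_\eps(\ds)\le h_\eps(\ds\cos\alpha_0)\le t_\star^2$, which is~\eqref{eq:lower}.

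Finally, $2\sin\alpha_0<\ds<\eps\le\beps$. For $s\in[\ds,2)$, the sign of $G(s,\alpha_0)$ is therefore that of
\[
 \frac{h_\eps(s\cos\alpha_0)}{h_{\beps}(s\sin\alpha_0)}-\tan\alpha_0\tan(\psi(s)-\alpha_0).
\]
The quotient is nonincreasing in $s$, because $\cos\alpha_0/\eps>\sin\alpha_0/\beps$. The subtracted term is strictly increasing, and the difference vanishes at $\ds$.
\end{proof}

Bounds~\eqref{eq:upper} and~\eqref{eq:lower} give $\ds=\eps-\eps^2/8+O(\eps^3)$ as $\eps\to0$, uniformly in $\beps$.

\subsection{Reduction to Nonreciprocal Scalar Gains}
If $0<\norm{\bw_{ij}}<2$, then $\bu_i,\bu_j$ form a basis of $\mathbb R^2$. There are thus unique numbers $G_{ij},G_{ji}$ with
\begin{equation}\label{eq:gains}
 \bB_{ij}\bw_{ij}=G_{ij}\bu_j-G_{ji}\bu_i .
\end{equation}
The notation is consistent under exchange of $i$ and $j$, because $\bB_{ij}=\bB_{ji}$. If $\bu_i=\bu_j$, including the case $i=j$, we set $G_{ij}=G_{ji}=1$.

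\begin{proposition}[Gain Bounds]\label{prop:gain}
Let $s=\norm{\bw_{ij}}<2$. For all positions,
\[
 G_{ij}\ge\kappa(s),\qquad 2h_\eps(s)\le G_{ij}+G_{ji}\le2 .
\]
If $s\le\ds$ and Assumption~\ref{as} holds, then also $\lambda G_{ij}\le1$.
\end{proposition}
\begin{proof}
We may assume $s>0$. The eigenvalues of $\bB=\bB_{ij}$ lie in $[h_\eps(s),1]$. The inner product of~\eqref{eq:gains} with $\bw=\bw_{ij}$ gives $G_{ij}+G_{ji}=2\,\bw\cdot\bB\bw/s^2$, which proves the bounds on the sum.

Let $\mathbf t$ be the unit normal to $\bu_i$ on the side of $\bu_j$. It makes the angle $\psi$ with $\bw$. Let $\mathbf e,\mathbf e'$ be unit vectors along the two channels, with eigenvalues $a,a'$. Then
\[
 G_{ij}=\frac{\mathbf t\cdot\bB\bw}{\mathbf t\cdot\bw}
 =a\,\frac{(\mathbf t\cdot\mathbf e)(\bw\cdot\mathbf e)}{\mathbf t\cdot\bw}
 +a'\,\frac{(\mathbf t\cdot\mathbf e')(\bw\cdot\mathbf e')}{\mathbf t\cdot\bw}.
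\]
The two fractions sum to one. If neither channel axis passes strictly between $\bw$ and $\mathbf t$, both are nonnegative, and $G(s,0)=h_\eps(s)\le G_{ij}\le1$. The same bounds hold for colocated agents. Otherwise, let $\mathbf e$ be the axis that passes between them, at angle $\alpha\in(0,\psi)$ from $\bw$. Then
\begin{equation}\label{eq:extrap}
 G_{ij}=(1+\sigma)a-\sigma a',\qquad a=h_{\eps'}(s\cos\alpha),\quad a'=h_{\eps''}(s\sin\alpha),
\end{equation}
where $(\eps',\eps'')$ is an ordering of $(\eps_r,\eps_t)$. Hence $G_{ij}\ge G(s,\alpha)\ge\kappa(s)$.

Let $s\le\ds$. Then $G_{ji}\ge0$, so $G_{ij}\le2$, which settles the case $\lambda\le1/2$. For $\beps\le2$ we show that $G_{ij}\le1$ in~\eqref{eq:extrap}, that is,
\begin{equation}\label{eq:noover}
 \tan\alpha\tan(\psi-\alpha)\,\frac{1-a'}{1-a}\le1 .
\end{equation}
The function $x\mapsto1-\max\{0,1-x\}^2$ is concave and nondecreasing, and it vanishes at zero. Therefore
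\[
 \frac{1-a'}{1-a}\le\max\{1,(\beps/\eps)^2\tan^2\alpha\}.
\]
If the maximum is $1$, then~\eqref{eq:noover} follows from~\eqref{eq:sigma}. Otherwise put $\tau=\tan\psi$ and note that
\[
 \tan^3\alpha\,\tan(\psi-\alpha)=\frac{\tan^3\alpha\,(\tau-\tan\alpha)}{1+\tau\tan\alpha}
 \le\frac{\tan^2\alpha\,(\tau-\tan\alpha)}{\tau}\le\frac{4\tau^2}{27}.
\]
Since $s\le\min(\eps,\sqrt3)$, we have $\beps\tau/\eps\le2\tau/s=1/\cos\psi\le2$. The left side of~\eqref{eq:noover} is thus at most $16/27$.
\end{proof}

\subsection{Flocking up to the Threshold Under Complete Interaction}
For $0<\delta<\ds$, define
\begin{equation}\label{eq:const}
 C=\sqrt{1-\delta^2/4},\qquad N=\min\{\sqrt2,\,1+\delta/2\},\qquad
 \gamma=\frac{\lambda\kappa(\delta)C}{N}\in(0,1).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and suppose that the interaction graph is complete at every step. If $\Delta_0\le\delta<\ds$ and $q=1-\gamma C^2$, then for every $n$ and all positions:
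\begin{enumerate}
\item No proposal vanishes, and $\Delta_{k+1}\le q\Delta_k$ for all $k\ge0$.
\item $X_k\le X_0+v_0\Delta t\,\Delta_0\,q/(1-q)$. The headings have a common limit, and every relative position converges.
\item $|\Delta_{k+1}-(1-\lambda)\Delta_k|\le M\Delta_k^3$, with $M$ depending only on $\eps$. If $\lambda<1$, then $\Delta_k\le M'(1-\lambda)^k\Delta_0$, with $M'$ independent of $n$ and of the initial state.
\end{enumerate}
If instead $\Delta_0=\ds<\sqrt3$, then $\Delta_1<\ds$, so these conclusions apply from step $1$.
\end{theorem}

\begin{proof}
Fix a step at which $0<\Delta=\Delta_k\le\delta$, and write $\kappa=\kappa(\delta)$ and $\Psi=\psi(\Delta)$. Steps 1 and 2 do not use Assumption~\ref{as}.

\emph{Step 1: Arc and Proposal Bounds.}
Choose heading angles within $2\Psi$ of that of agent $1$. Since $\Psi<\pi/3$, any two differ by at most $4\Psi<2\pi-2\Psi$, and hence by at most $2\Psi$. So the headings lie in an arc of half-angle $\Psi$. Let $\bb$ be its unit bisector. Then $\bu_i\cdot\bb\ge C$ for all $i$.

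By~\eqref{eq:gains},
\begin{equation}\label{eq:z}
 \by_i=\frac1n\sum_{l=1}^n\mathbf z_{il},\qquad
 \mathbf z_{il}=\bu_i+\lambda\bB_{il}\bw_{il}=(1-\lambda G_{li})\bu_i+\lambda G_{il}\bu_l ,
\end{equation}
with $\mathbf z_{ii}=\bu_i$. Because $\norm{\lambda\bB_{il}-\mathbf I_2/2}\le1/2$, the point $\mathbf z_{il}$ lies in the disc with diameter $[\bu_i,\bu_l]$. For some $\psi'\le\Psi$, this disc has radius $\sin\psi'$ and a center of norm $\cos\psi'$. Consequently
\begin{equation}\label{eq:disc}
 \norm{\mathbf z_{il}}\le N,\qquad \mathbf z_{il}\cdot\bb\ge C-\delta/2,
\end{equation}
and the same bounds hold for $\by_i$.

\emph{Step 2: One-Step Estimate.}
Let $\omega\ge0$ satisfy $\lambda G_{il}\le1+\omega$ for all $i,l$. Proposition~\ref{prop:gain} and~\eqref{eq:z} give
\begin{equation}\label{eq:common}
 \by_i=\lambda\kappa\,\overline\bu-\omega\bu_i+(\text{a nonnegative combination of headings}),
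\end{equation}
where $\overline\bu=n^{-1}\sum_l\bu_l$. Suppose that $\by_i\cdot\bb\ge D>0$ for all $i$, and that $\gamma'=\gamma-2\omega/D$ is positive. We claim that
\begin{equation}\label{eq:onestep}
 \Delta_{k+1}\le(1-\gamma'C^2)\Delta_k .
\end{equation}

Put $\tau=\tan\Psi$ and $\ell_\pm(\mathbf v)=\tau\,\mathbf v\cdot\bb\mp\mathbf v\cdot\bb^\perp$. Both linear forms take values in $[0,2\tau]$ on the headings. The new slopes $x_i^+=(\by_i\cdot\bb^\perp)/(\by_i\cdot\bb)$ therefore satisfy
\[
 \tau\mp x_i^+=\frac{\ell_\pm(\by_i)}{\by_i\cdot\bb}
 \ge\frac{\lambda\kappa\,\ell_\pm(\overline\bu)}{N}-\frac{2\tau\omega}{D}.
\]
Add the inequality with the upper sign for $i$ to the one with the lower sign for $j$. Since $\ell_+(\overline\bu)+\ell_-(\overline\bu)\ge2\tau C$, we obtain $x_i^+-x_j^+\le2(1-\gamma')\tau$.

A slope interval of length $2\ell$ subtends an angle of at most $2\arctan\ell$. By concavity of the square root,
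\[
 \frac{\Delta_{k+1}}{\Delta_k}
 \le\frac{1-\gamma'}{\sqrt{\cos^2\Psi+(1-\gamma')^2\sin^2\Psi}}
 \le\frac{1-\gamma'}{1-\gamma'\sin^2\Psi}\le1-\gamma'\cos^2\Psi .
\]
This proves~\eqref{eq:onestep}.

\emph{Step 3: Contraction and Spatial Convergence.}
Under Assumption~\ref{as}, Proposition~\ref{prop:gain} allows $\omega=0$. Then~\eqref{eq:common} allows $D=\lambda\kappa C$, and part 1 follows by induction. The increment of a relative position at step $k$ has norm at most $v_0\Delta t\,\Delta_{k+1}$. Also $\|\bu_i^{k+1}-\bu_i^k\|\le2\|\by_i^k-\bu_i^k\|\le2\Delta_k$. Summing these geometric bounds proves part 2.

\emph{Step 4: Asymptotic Rate.}
As observed in~\cite{jond}, $\norm{\bB_{ij}-\mathbf I_2}\le2\Delta^2/\eps^2$. Hence $\by_i=\bu_i+\lambda(\overline\bu-\bu_i)+O(\Delta^3)$. For small $\Delta$, the heading angles and their mean $\bar\theta$ thus obey
\[
 \theta_i^{k+1}=(1-\lambda)\theta_i^k+\lambda\bar\theta^k+O(\Delta^3),
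\]
with constants depending only on $\eps$. The angular width equals $\Delta+O(\Delta^3)$, so the first bound in part 3 holds for small $\Delta$. It holds for all $\Delta$ after enlarging $M$. The second bound follows from
\[
 \prod_{k\ge0}\Bigl(1+\frac{M\Delta_k^2}{1-\lambda}\Bigr)\le\exp\frac{M\delta^2}{(1-\lambda)(1-q^2)}.
\]

\emph{Step 5: The Endpoint.}
Let $\Delta_0=\ds<\sqrt3$. The arc of Step 1 still exists, and $0\le\lambda G_{il}\le1$. So $\by_i$ is a nonnegative combination of headings in which $\bu_i$ has weight at least $1/n$. The new headings therefore stay in the arc. If $\Delta_1=\Delta_0$, two agents $i,j$ must start at opposite endpoints and remain there. This forces $G_{ij}=G_{ji}=0$, which contradicts $G_{ij}+G_{ji}\ge2h_\eps(\ds)>0$.
\end{proof}

Without Assumption~\ref{as}, an agent may turn past its neighbors. The term $\omega$ in Step 2 controls this overshoot.

\begin{proposition}[Arbitrary Parameters]\label{prop:all}
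Let $\eps_r,\eps_t>0$ and $\lambda\in(0,1]$ be arbitrary, and suppose that the graph is complete at every step. If $\Delta_0\le\delta$, where $\delta>0$ satisfies
\begin{equation}\label{eq:all}
 \delta^2/\eps^2+\delta/\sqrt2\le1,
\end{equation}
then parts 1--3 of Theorem~\ref{thm:main} hold with $q=1-\lambda\delta^2/28$.
\end{proposition}
\begin{proof}
Put $p=\delta/\sqrt2\in(0,1)$. Then $\delta^2/\eps^2\le1-p$, $h_\eps(\delta)\ge p^2$, and $C^2=1-p^2/2>1/2$. For chords up to $\delta$, \eqref{eq:sigma} gives
\[
 \sigma\le\bar\sigma:=\frac{p^2}{4C(1+C)}.
\]
Since $C(1+C)\ge2C^2\ge2(1-p^2)$, we get $\kappa(\delta)\ge p^2-\bar\sigma(1-p^2)\ge7p^2/8$. Thus $\delta<\ds$ and $\gamma\ge7\lambda p^2/16$.

A gain can exceed one only in case~\eqref{eq:extrap}. There $\sin^2\alpha\le p^2/2$, so
\[
 G_{ij}-1\le\sigma(1-a')\le2\bar\sigma\,\frac{\delta^2}{\eps^2}\sin^2\alpha
 \le\bar\sigma p^2(1-p)\le\tfrac12\bar\sigma(1-p^2).
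\]
We may therefore take $\omega=\lambda\bar\sigma(1-p^2)/2$. By~\eqref{eq:disc} we may take $D=(1-p^2)/\sqrt2$, because $C-\delta/2=(1-p^2)/(C+\delta/2)$ and $C+\delta/2\le\sqrt2$. Hence
\[
 \gamma'=\gamma-\sqrt2\,\lambda\bar\sigma\ge\lambda p^2\Bigl(\frac7{16}-\frac1{2+\sqrt2}\Bigr)\ge\frac{\lambda p^2}{7}.
\]
Now~\eqref{eq:onestep} gives part 1, and the other parts follow as before.
\end{proof}

Condition~\eqref{eq:old} implies $p<1$ and $\delta^2/\eps^2<(1-p^2)/4<(1-p)/2$. So~\eqref{eq:all} strictly enlarges the region of~\cite{jond} for every choice of parameters.

\subsection{Arbitrary Metric Graphs and an Offline Certificate}
We use the following known result~\cite{lorenz},~\cite[Sec.~VI]{ht}. Let $x^{k+1}=P^kx^k$, where each $P^k$ is a row-stochastic matrix with positive diagonal and symmetric zero pattern. Suppose that all positive entries exceed a fixed positive number. Then every $x_i^k$ converges, and $x_i^k$ and $x_j^k$ have the same limit whenever $P^k_{ij}>0$ for infinitely many $k$.

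\begin{theorem}\label{thm:graph}
Let Assumption~\ref{as} hold, and let $\Delta_0\le\delta<\ds$. For every range $R$:
\begin{enumerate}
\item $\Delta_k$ is nonincreasing, and every heading converges. Agents that are neighbors infinitely often have the same limit.
\item Let $L\ge1$ be an integer and $S=v_0\Delta t\,\Delta_0\,L(n/\gamma)^L/C$. Join the pairs whose initial distance is at most $R-S$. If some agent is within $L$ edges of every other agent in this graph, then these edges are never lost, all relative positions converge, and
\[
 \Delta_k\le C^{-1}\Delta_0\bigl(1-(\gamma/n)^L\bigr)^{\lfloor k/L\rfloor}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
While $\Delta_k\le\delta$, Proposition~\ref{prop:gain} gives $\by_i=\sum_jQ_{ij}\bu_j$ with
\[
 Q_{ij}=\frac{\lambda g_{ij}G_{ij}}{1+d_i}\ge\frac{\lambda\kappa(\delta)}{n}g_{ij}\quad(j\ne i),\qquad
 Q_{ii}=\frac{1+\sum_jg_{ij}(1-\lambda G_{ji})}{1+d_i}\ge\frac1n .
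\]
So the arcs containing the headings are nested, and $\Delta_k$ is nonincreasing.

Let $\bb$ bisect the initial arc. The slopes $x_i=(\bu_i\cdot\bb^\perp)/(\bu_i\cdot\bb)$ evolve by the stochastic matrices $P_{ij}=Q_{ij}(\bu_j\cdot\bb)/(\by_i\cdot\bb)$. Each $\by_i$ is an average of points $\mathbf z_{il}$, so $\norm{\by_i}\le N$ by~\eqref{eq:disc}. Thus $P_{ij}\ge\gamma/n$ on the diagonal and on edges, and $P_{ij}=0$ elsewhere. The cited result gives part 1.

For part 2, suppose that the chosen edges are present at all steps before $k$. Any product of $L$ consecutive matrices from these steps then has a column with all entries at least $(\gamma/n)^L$. It therefore shrinks $\max_ix_i-\min_ix_i$ by the factor $1-(\gamma/n)^L$. This oscillation dominates the heading diameter and is initially at most $\Delta_0/C$, so the stated bound holds up to step $k$. By summation, no relative position has moved by more than $S$. The edges are thus present at step $k$, and induction completes the proof.
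\end{proof}

\begin{remark}\label{rem:cert}
The same induction shows that $X_0+v_0\Delta t\,\Delta_0\,q/(1-q)\le R$ guarantees the completeness hypothesis of Theorem~\ref{thm:main} or Proposition~\ref{prop:all}. No minimum initial separation is needed.
\end{remark}

\subsection{Repulsion and Polarization Above the Threshold}

\begin{theorem}\label{thm:sharp}
Let $R=\infty$ and $\lambda\in(0,1]$.
\begin{enumerate}
\item Suppose $\ds<\sqrt3$. For every $s_0\in(\ds,\sqrt3)$ and all sufficiently large $n$, some initial state with distinct positions has $\Delta_1>\Delta_0=s_0$. If $\ds=\sqrt3$, some three-agent trajectory has $\Delta_k=\ds$ for all $k$.
\item Suppose $\eps_r\le\eps_t$ and $\eps_r<2$. For every $s_0\in(\ds,\sqrt3)$ and all sufficiently large $n$, some initial state with $n-1$ colocated agents has $\Delta_0=s_0$ and $\Delta_k\ge\eps_r$ for all sufficiently large $k$.
\end{enumerate}
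\end{theorem}

The proof needs two propositions about one agent facing a group. Let agents $2,\dots,n$ share a position $\bp_c$ and a heading $\bu_c$. The update preserves this arrangement. Choose orthonormal axes with the second along the channel of threshold $\eps$, taken to be the LOS when $\eps_r\le\eps_t$. Write
\[
 \bu_1=(\cos\chi,\sin\chi),\qquad\bu_c=(\cos\beta,-\sin\beta),\qquad
 \psi=\frac{\beta+\chi}{2},\qquad\alpha=\frac{\beta-\chi}{2}.
\]
Then $\bu_1-\bu_c=s(\sin\alpha,\cos\alpha)$ with $s=2\sin\psi$. Put $f(z)=zh_\eps(|z|)$ and $\bar f(z)=zh_{\beps}(|z|)$. Both functions are $C^1$, with derivative at most one. With $\mu=\lambda(n-1)/n$,
\begin{equation}\label{eq:y1}
 \by_1=\bigl(\cos\chi-\mu\bar f(\cos\chi-\cos\beta),\ \ \sin\chi-\mu f(\sin\chi+\sin\beta)\bigr),
\end{equation}
while the group turns by $O(1/n)$. In the \emph{limit system}, we set $\mu=\lambda$ and keep $\bu_c$ fixed.

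Assume $\ds<s_0<\sqrt3$, and take $\alpha_0$ from Proposition~\ref{prop:loc}. Since $\alpha_0<\pi/6$, the angle $\beta_0=\psi(s_0)+\alpha_0$ is less than $\pi/2$. Fix $\bar\beta\in(\beta_0,\pi/2)$. If $\eps<2$, put $\beta_\eps=\arcsin(\eps/2)$ and also require $\bar\beta>\beta_\eps$. On the rectangle
\[
 \Omega=\{(\beta,\alpha):\beta_0\le\beta\le\bar\beta,\ 0\le\alpha\le\alpha_0\}
\]
we have $0<\chi\le\beta<\pi/2$. The $\beps$-gate is open there, by~\eqref{eq:alpha0}. Let $\chi'$ be the polar angle of~\eqref{eq:y1} in the limit system, and put
\[
 \Gamma(\beta,\alpha)=(\beta-\chi')/2 .
\]
This is the value of $\alpha$ after the turn and before the positions move.

\begin{proposition}[Turning Map]\label{prop:turn}
The function $\Gamma$ is $C^1$ on $\Omega$ and has the following properties.
\begin{enumerate}
\item[(a)] $\Gamma\ge0$, with equality exactly when $\alpha=0$ and $2\sin\beta\ge\eps$.
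\item[(b)] $\max_\Omega\Gamma<\alpha_0$.
\item[(c)] If $\eps<2$, there are $c\in(0,1)$ and $M>0$ with $\Gamma\le(1-c)\alpha+M(\beta_\eps-\beta)_+$ on $\Omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first coordinate of $\by_1$ is at least $\cos\beta>0$, and the second is at most $\sin\chi\le\sin\beta$. This gives the regularity and $\chi'\le\beta$. Equality holds exactly when $\chi=\beta$ and $f(2\sin\beta)=0$, which proves (a).

Put $z=\sin\chi+\sin\beta$ and $v=\cos\chi-\cos\beta$. Then
\begin{equation}\label{eq:det}
 \det(\bu_1,\by_1)=\lambda\bigl(\bar f(v)\sin\chi-f(z)\cos\chi\bigr)=-\lambda s\cos\psi\;G(s,\alpha).
\end{equation}
At $\alpha=\alpha_0$ we have $s\ge s_0$, so~\eqref{eq:alpha0} gives $\chi'>\chi>0$, and thus $\Gamma(\beta,\alpha_0)<\alpha_0$. Now decrease $\alpha$ at fixed $\beta$, which increases $\chi$. Since $f',\bar f'\le1$, the second coordinate of $\by_1$ does not decrease and the first does not increase. Both stay positive. Hence $\Gamma(\beta,\alpha)\le\Gamma(\beta,\alpha_0)$, and compactness gives (b).

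For (c), first let $\beta\ge\beta_\eps$. We show that $\Gamma<\alpha$ whenever $\alpha>0$, or equivalently that~\eqref{eq:det} is positive. Put $\chi_1=\arcsin(\eps-\sin\beta)\le\beta$. If $\chi\ge\chi_1$, then $f(z)=0$ and the claim is clear. For $\beta-2\alpha_0\le\chi<\chi_1$, the identity $\eps-z=\sin\chi_1-\sin\chi$ gives
\[
 \frac{f(z)\cos\chi}{\bar f(v)\sin\chi}
 =\frac{(\eps-z)(\eps+z)^2}{\eps^4}\cdot z\cot\chi\cdot\cot\frac{\chi+\chi_1}{2}
 \cdot\frac{\cos\chi-\cos\chi_1}{\cos\chi-\cos\beta}\cdot\frac1{h_{\beps}(v)} .
\]
All five factors are positive and nonincreasing in $\chi$. For the first, use $z\ge\sin\beta\ge\eps/2>\eps/3$. The second equals $\cos\chi+\sin\beta\cot\chi$. For the fourth, use $\cos\chi_1\ge\cos\beta$. By (b), the product is less than one at $\chi=\beta-2\alpha_0$. It therefore stays below one, and the claim follows.

For $\beta\ge\beta_\eps$, we also have $\Gamma(\beta,0)=0$. Differentiating~\eqref{eq:y1} with $f'(2\sin\beta)=0$ and $\bar f'(0)=1$ gives $\partial_\alpha\Gamma(\beta,0)=1-\lambda\sin^2\beta<1$. So $\Gamma/\alpha$ extends continuously to the compact set $\Omega\cap\{\beta\ge\beta_\eps\}$, where it is less than one. This proves (c) on that set. Lipschitz continuity in $\beta$ extends the bound to $\Omega$.
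\end{proof}

When $\eps=\eps_r$, we call a state \emph{approaching} if $\bp_1-\bp_c=(0,-r)$ with $r>0$, and \emph{receding} if $\bp_1-\bp_c=(0,r)$. The next result extends the collinear polarized example of~\cite{jond} to a trapping region.

\begin{proposition}[Polarized Trapping Region]\label{prop:trap}
Let $R=\infty$, $\eps=\eps_r<2$ and $n\ge2$. The set of receding states with $\chi,\beta\in[\beta_\eps,\pi/2)$ is forward invariant under~\eqref{eq:update}. On this set, the heading diameter is at least $\eps$.
\end{proposition}
\begin{proof}
The radial component $\sin\chi+\sin\beta$ is at least $\eps$. This bounds the diameter from below and closes the radial gate. Each proposal then keeps the second coordinate of its heading, and its first coordinate lies between $\cos\chi$ and $\cos\beta$. Both new angles $\chi',\beta'$ therefore lie between $\chi$ and $\beta$.

The position update adds a positive multiple of $(\sin\alpha',\cos\alpha')$ to $(0,r)$, where $\alpha'=(\beta'-\chi')/2$. The LOS thus rotates toward that vector without passing it. In the new frame, $\psi$ is unchanged and $\alpha$ lies between $0$ and $\alpha'$. So the two angles again lie between $\chi$ and $\beta$.
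\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For part 1, take $(\beta,\alpha)=(\beta_0,\alpha_0)$, but place agents $2,\dots,n$ at distinct points of the same ray from $\bp_1$. Formula~\eqref{eq:y1} is unchanged, and the other agents turn by $O(1/n)$. Proposition~\ref{prop:turn} gives $0<\Gamma<\alpha_0$. Hence $\Delta_1\to2\sin(\beta_0-\Gamma)>s_0$ as $n\to\infty$. If $\ds=\sqrt3$, take three agents whose positions and headings are cyclically permuted by a rotation through $2\pi/3$. The update preserves this symmetry, so $\Delta_k=\sqrt3$ for all $k$.

For part 2, rescale lengths so that $v_0\Delta t=1$. Start the limit system in the approaching state $(\beta_0,\alpha_0)$ at distance $r_0$. A long approach will bring the spread to at least $\eps-o(1)$. A close encounter at a chosen bearing will then push the state into the trapping region. Throughout, $o(1)$ refers to $r_0\to\infty$.

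\emph{Step 1: The Approach Stays in $\Omega$.}
Consider an approaching state in $\Omega$ with $\alpha>0$. After the turn, the half-angle is $\beta-\Gamma$ and the chord is $s'=2\sin(\beta-\Gamma)\in[s_0,2]$. Resolving the position update along and across the relative heading gives
\begin{equation}\label{eq:stream}
 r^+\cos\alpha^+=r\cos\Gamma-s',\qquad r^+\sin\alpha^+=r\sin\Gamma,\qquad
 \beta^+=\beta+\alpha^+-\Gamma ,
\end{equation}
where $\alpha^+\in(\Gamma,\pi)$. In particular, $\sin(\beta^+-\beta)=s'\sin\Gamma/r^+$. For $r\ge6$, it follows that
\begin{equation}\label{eq:far}
 r-2\le r^+\le r-s_0/2,\qquad c_1\Gamma/r\le\beta^+-\beta=\alpha^+-\Gamma\le M_1\Gamma/r ,
\end{equation}
with fixed constants $c_1,M_1>0$.

By Proposition~\ref{prop:turn}, if $r_*\ge6$ is large enough and $r\ge r_*$, then
\begin{equation}\label{eq:alpha}
 0<\alpha^+<\alpha_0,\qquad\alpha^+\le(1-c/2)\alpha+2M(\beta_\eps-\beta)_+ .
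\end{equation}
Each such step increases $\beta$ by at most $M_1\alpha_0/r_*$. Once $\beta\ge\beta_\eps$, we have $\Gamma\le\alpha$, and $\alpha$ decays geometrically. So $\beta$ never exceeds
\[
 \hat\beta=\max(\beta_0,\beta_\eps)+(1+2/c)M_1\alpha_0/r_* .
\]
Fix $r_*$ so large that $\hat\beta<\bar\beta$. By induction, the trajectory stays in $\Omega$ up to and including the first step $k_*$ at which $r<r_*$.

\emph{Step 2: The Approach Becomes Almost Head-On.}
Let $k_1$ be the first step with $r<\sqrt{r_0}$. By~\eqref{eq:far}, both $\sum_{k<k_1}1/r_k$ and $k_*-k_1$ tend to infinity.

Fix $\eta>0$, and suppose that $\beta_{k_1}\le\beta_\eps-\eta$. By Proposition~\ref{prop:turn}(a) and compactness, $\Gamma$ then has a positive lower bound at all earlier steps, independent of $r_0$. By~\eqref{eq:far}, the total increase of $\beta$ would exceed $\pi$ for large $r_0$, which is impossible. Hence $(\beta_\eps-\beta_{k_1})_+=o(1)$. Since $\beta$ increases, iterating~\eqref{eq:alpha} from $k_1$ to $k_*$ gives
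\[
 \alpha_{k_*}=o(1),\qquad \max(\beta_0,\beta_\eps)-o(1)\le\beta_{k_*}\le\hat\beta .
\]

\emph{Step 3: The Last Steps Before the Encounter.}
Put $\xi_k=r_k\cos\alpha_k$ and $m_k=r_k\sin\alpha_k$. Let $K=K(r_0)$ be the first step with $\xi_k\le\eps/2$. Then $K>k_*$.

Suppose that at some step $k\ge k_*$ the distance $r_k$ is bounded, $0<\alpha_k=o(1)$, and $0\le\beta_k-\beta_{k_*}=o(1)$. The state then lies in $\Omega$, and Proposition~\ref{prop:turn} gives $0<\Gamma=o(1)$. By~\eqref{eq:stream},
\[
 0<m_{k+1}=o(1),\qquad\psi_{k+1}=\beta_{k_*}+o(1),\qquad\xi_{k+1}\le\xi_k-\eps+o(1).
\]
If $\xi_{k+1}\ge\eps/2$, the same hypotheses hold at step $k+1$. They hold at $k_*$, and $\xi_{k_*}<r_*$. So $K-k_*$ is bounded, and for large $r_0$,
\begin{equation}\label{eq:last}
 0<m_K=o(1),\qquad\psi_K=\beta_{k_*}+o(1),\qquad
 \xi_K=\eps/2\ \Longrightarrow\ \xi_{K+1}<0 .
\end{equation}
No distance or proposal vanishes in these updates. The states up to step $K$ are therefore continuous in $r_0$ at the given value. So is the state at step $K+1$ if $\xi_K=\eps/2$.

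\emph{Step 4: Choosing the Bearing of the Encounter.}
Fix $0<\alpha^\circ<\min(\alpha_0,\bar\beta-\hat\beta)$. We claim that $\alpha_K=\alpha^\circ$ for arbitrarily large values of $r_0$.

Take any large $r_a$ and put $J=K(r_a)+1$. Since $K\to\infty$, there is $r_b>r_a$ with $K(r_b)>J$. The set $\{r_0:K\ge J\}$ is open. Let $(r',r_b]$ be the maximal interval of this form inside it. Then $r'\ge r_a$ and $K'=K(r')<J$.

Just to the right of $r'$ we have $\xi_{K'}>\eps/2$, so continuity gives $\xi_{K'}=\eps/2$ at $r'$. By~\eqref{eq:last}, $\xi_{K'+1}<0$ at and near $r'$. This forces $K'+1=J$. Thus $\xi_J$ is continuous on $[r',r_b]$, negative at $r'$, and larger than $\eps/2$ at $r_b$.

Let $r''$ be the first point of this interval where $\xi_J=\eps/2$. On $(r',r'']$ we have $K=J$, so $m_J$ is small by~\eqref{eq:last}. The function $\xi_J-m_J\cot\alpha^\circ$ is therefore negative at $r'$ and positive at $r''$. At a zero between them, $\alpha_K=\alpha^\circ$, which proves the claim.

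\emph{Step 5: Entry Into the Trapping Region.}
Let $r_0\to\infty$ through the values found in Step 4. Then $r_K=m_K/\sin\alpha^\circ\to0$. Along a subsequence, $\psi_K\to\psi_\infty\in[\max(\beta_0,\beta_\eps),\hat\beta]$. So $(\beta_K,\alpha_K)$ tends to $(\psi_\infty+\alpha^\circ,\alpha^\circ)\in\Omega$. At that point, Proposition~\ref{prop:turn} gives $0<\Gamma<\alpha^\circ$. Hence
\[
 \psi_{K+1}\to\psi^\circ:=\psi_\infty+\alpha^\circ-\Gamma(\psi_\infty+\alpha^\circ,\alpha^\circ)\in(\beta_\eps,\pi/2).
\]
Since $r_K\to0$, at step $K+1$ we have $\bp_1-\bp_c=\bu_1-\bu_c+o(1)$. In the frame whose second axis points along $\bp_1-\bp_c$, this state is receding, and both $\chi$ and $\beta$ tend to $\psi^\circ$. For some finite $r_0$, it therefore lies in the interior of the trapping region of Proposition~\ref{prop:trap}.

Fix this $r_0$. The update of $(\bp_1-\bp_c,\bu_1,\bu_c)$ is jointly continuous in the state and in $1/n$ wherever $\bp_1\ne\bp_c$ and the proposals are nonzero. For all large $n$, the true trajectory thus also lies in the trapping region at step $K+1$. It remains there by Proposition~\ref{prop:trap}.
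\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:sharp}, together with Proposition~\ref{prop:loc}, give an exact criterion.

\begin{corollary}
Let $R=\infty$, $0<\lambda\le1$, $\eps_r\le\eps_t\le2$ and $\eps_r<2$. Heading consensus is reached for every $n$ and every initial state with $\Delta_0\le\delta$ if and only if $\delta\le\ds$.
\end{corollary}

\begin{remark}[Comparison With a Scalar Gate]
If $s_0<\eps_r$ in Theorem~\ref{thm:sharp}(2), every edge matrix is initially positive definite. In the counterexample of~\cite{jond}, by contrast, one channel is closed from the start. The scalar rule $\bB_{ij}=h_\eps(\norm{\bw_{ij}})\mathbf I_2$ has gains $G_{ij}=h_\eps(\norm{\bw_{ij}})$, so the proof of Theorem~\ref{thm:main} shows that it flocks under complete interaction whenever $\Delta_0<\min(\eps,\sqrt3)$. Directional gating can therefore polarize states that scalar gating aligns. The simulations in~\cite{jond} exhibit the opposite effect on other states.
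\end{remark}

\section{Numerical Results}\label{sec:num}
The values in this section are evaluations of the proved bounds and involve no simulation. We use the benchmark parameters of~\cite{jond}, namely $\eps_r=\eps_t=0.85$ and $\lambda=0.4$.

\emph{Admissible Spread:}
Condition~\eqref{eq:old} requires $\delta<0.376$. Bounds~\eqref{eq:upper} and~\eqref{eq:lower} give $0.761<\ds<0.778$. With unlimited range, every population with $\Delta_0\le0.761$ thus flocks, and some population with $\Delta_0=0.778$ polarizes.

\emph{Contraction Factor:}
Equations~\eqref{eq:G} and~\eqref{eq:sigma} give
\[
 \kappa(\delta)\ge h_\eps(\delta)-\bigl(1-h_\eps(\delta)\bigr)\frac{1-C}{2C}.
\]
At $\delta=0.3$ this yields $\kappa>0.765$ and $q<0.743$, compared with $q\approx0.840$ in~\cite{jond}. The asymptotic factor is $1-\lambda=0.6$.

\emph{Offline Certificate:}
The $100$-agent grid of~\cite{jond} has $X_0<6.364$, $R=8$ and $v_0\Delta t=0.1$. At $\delta=0.6$ we obtain $\kappa>0.233$ and $q<0.938$, so the drift is less than $0.91$. By Remark~\ref{rem:cert}, this grid flocks for every assignment of headings with $\Delta_0\le0.6$.

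\section{Discussion and Conclusion}\label{sec:conc}
On unit headings, a symmetric matrix weight acts through two unequal scalar gains. Under Assumption~\ref{as} and complete interaction, the spread at which a gain first vanishes, capped at $\sqrt3$, is the exact population-independent threshold for contraction. If in addition $\eps_r\le\eps_t$, $\eps_r<2$ and the range is unlimited, it is also the exact threshold for consensus.

Three questions remain open. When $\eps_t<\eps_r$ or $\eps_r\ge2$, we have shown that contraction fails above $\ds$, but eventual consensus may hold for somewhat larger spreads. When $\lambda>1/2$ and $\beps>2$, a gap remains between~\eqref{eq:all} and $\ds$. Finally, our polarized trajectories contain a colocated group, and we have not proved that polarization just above $\ds$ occurs on a set of initial states of positive measure.

\end{document}
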